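\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,geometry}
\usepackage[authoryear]{natbib}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title{On the number of components of Dirichlet mixture models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dirichlet mixtures on a simplex with $J$ vertices are known to be identifiable when they have fewer than $J$ atoms, but not in general. We ask how many atoms two different representations of one mixture density can have. We first prove that if a mixture with $K$ atoms equals a mixture with $L$ atoms and $\sqrt{2K}+\sqrt{2L}\le J$, then the mixing measures differ by fewer than $J$ applications of the shift identity. An integer form of this threshold is sharp, and below it the orders of disjointly supported representations lie in explicit windows. We then find, for every $J$, the orders of all representations of a generic mixture. Finally, we show that the largest value of $K+L$ for which disjointly supported mixtures of orders $K$ and $L$ can never coincide is $\frac38J^2+O(J^{3/2})$. We also give implications for inverted Dirichlet, generalized Dirichlet and Beta-Liouville mixtures, and for sums of squares.
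\end{abstract}

\section{Introduction}

Finite mixtures of Dirichlet distributions are a standard tool for clustering compositional data; see, e.g., \citet{BZV} and \citet{PH}. In such work the number of components is read as the number of clusters. \citet{NG} recently showed that the mixture density does not determine this number, although two mixtures that both have few components can always be told apart. This paper asks which numbers of components can be confused with one another.

Fix $J\ge2$ and let $\Delta_{J-1}^\circ$ be the set of $x\in\mathbb R_{>0}^J$ with $x_1+\dots+x_J=1$. For $\alpha\in\mathbb R_{>0}^J$, put $\alpha_+=\sum_j\alpha_j$ and
\[
f_\alpha(x)=c(\alpha)\prod_{j=1}^Jx_j^{\alpha_j-1},\qquad c(\alpha)=\frac{\Gamma(\alpha_+)}{\prod_j\Gamma(\alpha_j)},\qquad x\in\Delta_{J-1}^\circ .
\]
For a finitely supported signed measure $\mu$ on $\mathbb R_{>0}^J$, let $m_\mu=\int f_\alpha\,d\mu(\alpha)$. A mixing measure $G$ is a finitely supported probability measure. We call it a representation of $m_G$, and its order is its number of atoms.

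\begin{defn}
A \emph{relation} is a nonzero finitely supported signed measure $\mu$ with $m_\mu=0$. Its \emph{signature} is $(K,L)$ if it has $K$ negative and $L$ positive atoms. A pair is \emph{attainable} if it is the signature of a relation, and $\mathcal A_J$ is the set of attainable pairs.
\end{defn}

A relation has total mass zero. Hence $(K,L)\in\mathcal A_J$ exactly when some density has representations of orders $K$ and $L$ with no common atom. If two representations $G\ne G'$ do share atoms, the signature of $G'-G$ counts the atoms that lose mass and those that gain it. With $e_1,\dots,e_J$ the standard basis, the shift identity of \citet[Thm.~2]{NG} says that
\[
\sigma_\alpha=\sum_{j=1}^J\frac{\alpha_j}{\alpha_+}\delta_{\alpha+e_j}-\delta_\alpha
\]
is a relation, so $(1,J)\in\mathcal A_J$. Their Lemma~18 says that $\max(K,L)\ge J$ on $\mathcal A_J$. We show that this is the first of many gaps in $\mathcal A_J$, and we find where the gaps end.

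Every relation is a unique linear combination of the $\sigma_\alpha$. We say that it has \emph{type} $(a,b)$ if $a$ coefficients are positive (splits) and $b$ are negative (merges). Direct counting places its signature in the window
\[
\mathcal W_{a,b}=[\lambda_J(b,a),\,bJ+a]\times[\lambda_J(a,b),\,aJ+b],
\]
where
\[
\lambda_J(a,b)=a(J-b)-\binom a2+\min(b,a+1).
\]
By itself this excludes nothing, since $\lambda_J$ is negative for large types. The difficulty is to rule out combinations of many shifts in which almost everything cancels. Let $\tau(K)$ be the largest integer $d$ with $\binom{d+1}2\le K$, so that $\tau(K)<\sqrt{2K}$. Our main result is the implication
\begin{equation}
\tau(K)+\tau(L)<J\quad\Longrightarrow\quad a+b<J.\label{eq:main}
\end{equation}
The conclusion can fail for every pair of positive values $\tau(K),\tau(L)$ with sum $J$.

Second, we show that $(1,L)\in\mathcal A_J$ if and only if $L$ avoids the intervals
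\begin{equation}
kJ<L<(k+1)J-\binom{k+1}2,\qquad k=0,1,2,\dots.\label{eq:gaps}
\end{equation}
This yields the orders of all representations of almost every mixture. For example, when $J=10$, the other representations of a generic mixture of order $K$ have exactly the orders $K+D$ with
\[
D\in\{9,10\}\cup\{18,19,20\}\cup\{26,\dots,30\}\cup\{33,34,\dots\}.
\]
Third, we deduce from \eqref{eq:main} that
\[
\max\{K+L:\ K,L\ge1,\ (K,L)\notin\mathcal A_J\}=\tfrac38J^2+O(J^{3/2}).
\]

In the mixture literature, \citet{LBRH} use shift identities to prove non-identifiability of infinite mixtures, and \citet{Shi} shows that a shift identity generates the relations among derivatives of multivariate logistic kernels. The work closest to ours lies in several complex variables. Relations correspond to polynomial multiples of $x_1+\dots+x_J-1$, and the substitution $x_j=|z_j|^2$ turns these into monomial maps from a sphere to a hyperquadric. In that setting, \citet{DL} study signatures and show that all pairs with a sufficiently large sum occur. \citet{GN} obtain gaps for the total $K+L$, for maps that need not be monomial; their gaps end at order $J^{3/2}$. Our results concern only the monomial case, but they control $K$ and $L$ separately, bound the number of shifts, and reach the true end of the gaps, at order $J^2$.

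For $K=1$ and $k\ge1$, the intervals \eqref{eq:gaps} are those of the gap conjecture for proper maps between balls, due to \citet{HJY09}, who also gave monomial examples outside them; see \citet{HJY14} for the cases $k\le3$. Our second result thus amounts to the monomial case of that conjecture. Its key step, Proposition~\ref{prop:one}, is a monomial form of the partial linearity theorem of \citet{Huang}, for which we give an elementary proof.

The proofs work with the signed support of the quotient polynomial and its connected components. This is the Newton diagram that \citet{DKR} and \citet{LP} use to bound degrees. We prove \eqref{eq:main} by induction on $J$. A variable that occurs in many terms is set to zero. If two variables occur in few terms, the difference of the corresponding partial derivatives is too short to be a relation, by the sign bound of \citet{NG}, so these variables enter only through their sum. We have not seen this induction elsewhere.

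Section~\ref{sec:shift} introduces the polynomial formulation and the windows. Section~\ref{sec:few} proves \eqref{eq:main}. Section~\ref{sec:generic} treats generic mixtures, Section~\ref{sec:last} locates the last gap, and Section~\ref{sec:impl} turns to related models.

\section{Shift decompositions}\label{sec:shift}

The proofs of our three results rely on the following two known facts.

\begin{lem}[{\citealp[Lemmas~16 and~17]{NG}}]\label{lem:NG}
\textup{(i)} The restriction of a relation to a coset of $\mathbb Z^J$ is zero or a relation.
\textup{(ii)} A nonzero real polynomial that vanishes on $\Delta_{J-1}^\circ$ has at least $J$ positive coefficients or at least $J$ negative coefficients.
\end{lem}

In statements about polynomials we also allow $J=1$. Write $s=x_1+\dots+x_J$. Given a nonzero real polynomial $q=\sum_vq_vx^v$, put
\[
P=(s-1)q,\qquad S_\pm=\{v:\pm q_v>0\},\qquad S=S_+\cup S_- .
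\]
The type of $q$ is $(a,b)=(|S_+|,|S_-|)$. Its signature $(K,L)$ counts the negative and the positive coefficients of $P$. Both $K$ and $L$ are at least $1$, because $P$ vanishes at a point with positive coordinates. The coefficients of $P$ are
\begin{equation}
P_w=\sum_{l=1}^Jq_{w-e_l}-q_w .\label{eq:coef}
\end{equation}
We call $v+e_1,\dots,v+e_J$ the children of $v$, and $|v|=\sum_jv_j$ its degree.

\begin{lem}\label{lem:dict}
Every relation is a unique finite linear combination of the $\sigma_\alpha$. A relation of type $(a,b)$ and signature $(K,L)$ exists if and only if a polynomial of that type and signature exists.
\end{lem}

\begin{proof}
For $r\in(0,1]^J$, associate to a finitely supported $\mu$ on $r+\mathbb N_0^J$ the polynomial $P_r=\sum_v\mu(\{r+v\})\,c(r+v)\,x^v$. This is a linear bijection that preserves signs. We have $m_\mu=0$ exactly when $P_r$ vanishes on $\Delta_{J-1}^\circ$, that is, when $P_r=(s-1)q_r$ for a unique polynomial $q_r$. Since $c(\alpha+e_j)=c(\alpha)\alpha_+/\alpha_j$, the relation $\sigma_{r+v}$ corresponds to $c(r+v)(s-1)x^v$. This proves the lemma for one coset.

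In general, apply Lemma~\ref{lem:NG}(i) and take $q=\sum_rx_1^{M_r}q_r$. If the integers $M_r$ are far enough apart, types and signatures add.
\end{proof}

The next lemma is our basic counting device. For $v\in S_+$ and $1\le l\le J$, let $w_l(v)$ be the first of the points $v+e_l,v+2e_l,\dots$ that is not in $S_+$. Put
\[
E(v)=\{w_l(v):1\le l\le J,\ P_{w_l(v)}>0\}.
\]
For $v\in S_-$, define $E(v)$ in the same way from $-q$. Replacing $q$ by $-q$ exchanges $a$ with $b$ and $K$ with $L$, so each statement below has a mirror image, which we use freely.

\begin{lem}\label{lem:ray}
\textup{(i)} If $v\in S_+$, then $|E(v)|\ge J-b$.
\textup{(ii)} If $r$ points $v\in S_+$ satisfy $|E(v)|\ge u$, then $L\ge ru-\binom r2$. In particular, if $L<\binom{u+1}2$, there are at most $u-1$ such points.
\end{lem}

\begin{proof}
Let $w=w_l(v)$. Then $q_{w-e_l}>0$ and $q_w\le0$. By \eqref{eq:coef}, $P_w>0$ unless $w-e_{l'}\in S_-$ for some $l'\ne l$. Such a point of $S_-$ exceeds $v$ in coordinate $l$ and in no other, so it affects only one value of $l$. This proves (i).

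Suppose that $w_l(v)=w_{l'}(v')$ with $v\ne v'$. Either $v$ and $v'$ differ only in coordinate $l$, or they differ in two coordinates and $l$ is the one in which $v'$ is larger. Thus $v$ and $v'$ determine $l$, and $|E(v)\cap E(v')|\le1$. The union of $r$ of these sets therefore has at least $ru-\binom r2$ elements. For $r=u$ this number is $\binom{u+1}2$.
\end{proof}

\begin{lem}\label{lem:window}
The signature of a polynomial of type $(a,b)$ lies in $\mathcal W_{a,b}$.
\end{lem}

\begin{proof}
It suffices to bound $L$. If $P_w>0$, then $w$ is a child of a point of $S_+$ or belongs to $S_-$. Hence $L\le aJ+b$.

For $a=0$ the lower bound is $L\ge1$, so let $a\ge1$. Let $C$ consist of the children of points of $S_+$ that are neither in $S_+$ nor children of points of $S_-$. Then $P_w>0$ on $C$. Two points share at most one child, and do so only if their degrees are equal. A child of a point of $S_+$ that itself lies in $S_+$ accounts for a pair in $S_+$ with unequal degrees. Consequently
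\[
L\ge|C|\ge aJ-\binom a2-\nu ,
\]
where $\nu$ is the number of pairs in $S_+\times S_-$ with equal degrees. If $b=0$, or if $S_+$ contains points of two different degrees, then $\nu\le ab-b$ and we are done.

Otherwise, all points of $S_+$ have one degree $\ell$. Let $b'$ be the number of points of $S_-$ of another degree, so that $\nu=ab-ab'$. If $b'\ge2$ or $b'=b$, then $ab'\ge\min(b,a+1)$, as required. If $b'=0$, each of the $b$ points of $S_-$ is a positive term of $P$ outside $C$. If $b'=1<b$, a point of $S_-$ of least degree has degree at most $\ell$. It is then a positive term of $P$ outside $C$, and the total gain over $a(J-b)-\binom a2$ is $a+1$.
\end{proof}

Most of our examples come from one family.

\begin{lem}\label{lem:family}
Let $a\ge1$, $b\ge0$ and $a+b\le J+1$, and put
\[
K_0=bJ-\binom b2-(a-1)b+1,\qquad L_0=aJ-\binom a2-(a-1)b,\qquad R=(a-1)(b+1).
\]
There are polynomials of type $(a,b)$ with signature $(K_0,L_0)$, and with signature $(K_0+r,L_0+R-r)$ for each $r=0,\dots,R$.
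\end{lem}

\begin{proof}
With all $\rho_i,\eta_j>0$, take
\begin{equation}
q=1+\sum_{i=1}^{a-1}\rho_ix_i-\sum_{j=a}^{a+b-1}\eta_jx_j .\label{eq:family}
\end{equation}
In $P$, the coefficient of $x_i$ is $1-\rho_i$ and that of $x_ix_j$ is $\rho_i-\eta_j$, for $i$ and $j$ in the displayed ranges. Apart from these $R$ coefficients, the signs do not depend on the parameters. With $g=J+1-a-b$ unused variables, there are $\binom a2+b+ga=L_0$ other positive terms and $\binom{b+1}2+1+gb=K_0$ other negative terms.

The $R$ coefficients vanish when all parameters equal $1$. They are all positive when $\eta_j<\rho_i<1$, and all negative when $1<\rho_i<\eta_j$. Along a generic segment between these two regions they change sign one at a time.
\end{proof}

\section{Relations with few atoms}\label{sec:few}

Call two distinct points of $\mathbb N_0^J$ \emph{adjacent} if their difference has the form $\pm e_l$ or $e_l-e_{l'}$. Moving to an adjacent point raises at most one coordinate and lowers at most one. If distinct points $v$ and $v'$ are not adjacent, then $(s-1)x^v$ and $(s-1)x^{v'}$ have no common monomial. Hence the connected components of $S$ contribute disjoint sets of terms to $P$, and $E(v)$ can be computed within the component of $v$. A connected set can be listed, starting from any of its points, so that every later point is adjacent to an earlier one. We call this a \emph{connected listing}.

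\begin{lem}\label{lem:core}
Let $u,d$ be nonnegative integers with $u+d=J+1$. If the signature of $q\ne0$ satisfies
\begin{equation}
K<\binom{d+1}2\qquad\text{and}\qquad L<\binom{u+1}2,\label{eq:hyp}
\end{equation}
then $|S|<J$.
\end{lem}

\begin{proof}
Since $K,L\ge1$, condition \eqref{eq:hyp} forces $u,d\ge2$, and so $J\ge3$. For $J=3$ it gives $K,L\le2$, which Lemma~\ref{lem:NG}(ii) excludes. Thus the statement holds vacuously for $J\le3$. Let $J\ge4$, assume the statement for $J-1$ variables, and suppose that $|S|\ge J$.

\medskip\noindent\emph{Step 1: reduction to connected support.}
Suppose that every component of $S$ has fewer than $J$ points, and consider a component of type $(a',b')$. By Lemma~\ref{lem:window},
\[
K\ge b'(J-a')-\binom{b'}2\ge\binom{b'+1}2 ,
\]
so $b'\le d-1$. By Lemma~\ref{lem:ray}(i), each positive point $v$ of the component has $|E(v)|\ge J-b'\ge u$. This holds in every component, so $|S_+|\le u-1$ by Lemma~\ref{lem:ray}(ii). Likewise $|S_-|\le d-1$, which contradicts $|S|\ge J$.

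Some component therefore has at least $J$ points. The corresponding part of $q$ still satisfies \eqref{eq:hyp}, so we may assume that $S$ is connected. After dividing $q$ by a monomial, we may also assume that each face
\[
S_i=\{v\in S:v_i=0\}
\]
is nonempty. Let $K_i$ and $L_i$ count the negative and the positive terms of $P$ that are divisible by $x_i$. Call $i$ \emph{heavy} if $K_i\ge d$ or $L_i\ge u$, and \emph{light} otherwise.

\medskip\noindent\emph{Step 2: the heavy faces do not cover $S$.}
Let $i$ be heavy. The polynomial $q|_{x_i=0}$, in $J-1$ variables, has signature $(K-K_i,L-L_i)$. It satisfies \eqref{eq:hyp} with $d$ or $u$ lowered by one. By induction, its type $(a_i,b_i)$ satisfies $a_i+b_i\le J-2$. If $a_i\ge1$, Lemma~\ref{lem:window} gives
\[
K\ge\lambda_{J-1}(b_i,a_i)\ge b_i(b_i+1)-\binom{b_i}2+1=\binom{b_i+2}2 .
\]
Comparing with \eqref{eq:hyp}, and arguing symmetrically, we obtain
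\begin{equation}
a_i\ge1\ \Longrightarrow\ b_i\le d-2,\qquad\qquad b_i\ge1\ \Longrightarrow\ a_i\le u-2.\label{eq:face}
\end{equation}
For $v\in S_i$, put $E_i(v)=\{w\in E(v):w_i=0\}$. This is the set $E(v)$ computed for $q|_{x_i=0}$. Lemma~\ref{lem:ray}(i) and \eqref{eq:face} yield
\begin{equation}
\begin{aligned}
|E_i(v)|&\ge J-1-b_i\ge u&&\text{for }v\in S_i\cap S_+,\\
|E_i(v)|&\ge J-1-a_i\ge d&&\text{for }v\in S_i\cap S_-.
\end{aligned}\label{eq:Ei}
\end{equation}
By Lemma~\ref{lem:ray}(ii), the union of the heavy faces has at most $(u-1)+(d-1)=J-1$ points. Hence some point of $S$ lies in no heavy face.

\medskip\noindent\emph{Step 3: there are few heavy indices.}
Take a connected listing of $S$ that starts at such a point. For heavy $i$, let $v^{(i)}$ be the first listed point of $S_i$. These points are distinct, because a move to an adjacent point lowers at most one coordinate. If $v^{(j)}$ precedes $v^{(i)}$, then $v^{(j)}$ has positive $i$th coordinate, and so does every point of $E(v^{(j)})$. It follows that the sets $E_i(v^{(i)})$ are pairwise disjoint, and that any two of the $v^{(i)}$ differ in a heavy coordinate.

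Let $h_\pm$ be the number of the $v^{(i)}$ in $S_\pm$. We claim that
\begin{equation}
h_+\le u-2,\qquad h_-\le d-2.\label{eq:h}
\end{equation}
By disjointness and \eqref{eq:Ei}, $h_+u\le L<u(u+1)/2$. Thus $h_+\le\lfloor u/2\rfloor$, which is at most $u-2$ when $u\ge3$. Now let $u=2$. If a heavy face $S_i$ contained a positive point, \eqref{eq:face} would give $b_i=0$, and \eqref{eq:Ei} would give $L\ge J-1\ge3$, contrary to \eqref{eq:hyp}. So $h_+=0$ in this case. The bound on $h_-$ is symmetric. In particular, the number $t=J-h_+-h_-$ of light indices is at least $3$.

\medskip\noindent\emph{Step 4: the light variables enter through their sum.}
For light $i$ and $j$, the polynomial
\[
\partial_iP-\partial_jP=(s-1)(\partial_iq-\partial_jq)
\]
has at most $L_i+K_j\le J-1$ positive terms and at most $K_i+L_j\le J-1$ negative terms. It is zero by Lemma~\ref{lem:NG}(ii). Therefore $P$ is a polynomial in the heavy variables and in the sum $y$ of the light variables.

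Each light variable $x_j$ occurs in $q$. Otherwise the part of $P$ divisible by $x_j$ would be $x_jq$, which has at least $J$ terms, whereas $K_j+L_j\le J-1$. So $P$ has degree at least $2$ in $y$, and it contains a term $\gamma x^my^k$ with $\gamma\ne0$ and $k\ge2$, where $x^m$ is a monomial in the heavy variables. Replacing $q$ by $-q$ and exchanging $u$ with $d$ if necessary, assume that $\gamma>0$.

Expanding $x^my^k$ gives a set $B$ of exponents at which $P$ is positive, with $|B|=\binom{t+k-1}k\ge\binom{t+1}2$. At least $t$ of these terms are divisible by any given light variable, so $t\le u-1$.

\medskip\noindent\emph{Step 5: the final count.}
By \eqref{eq:h}, $h_+=J-t-h_-\ge u-t+1$. Choose $u-t+1$ of the points $v^{(i)}\in S_+$. The union of their sets $E_i(v^{(i)})$ has at least $(u-t+1)u$ elements.

We bound the overlap of this union with $B$. If the heavy coordinates of $v$ form the vector $m$, then $w_l(v)\in B$ requires $l$ to be light, so $|E(v)\cap B|\le t$. If they do not, then $w_l(v)\in B$ requires $l$ to be the only heavy coordinate in which $v$ differs from $m$, so $|E(v)\cap B|\le1$. By Step~3, at most one chosen point is of the first kind. The overlap is thus at most $t+(u-t)=u$, and
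\[
L\ge\binom{t+1}2+(u-t)u\ge\binom{t+1}2+\sum_{r=t+1}^ur=\binom{u+1}2 .
\]
This contradicts \eqref{eq:hyp}.
\end{proof}

We now return to mixtures.

\begin{thm}\label{thm:main}
Let a relation have signature $(K,L)$ and type $(a,b)$, and suppose that $\tau(K)+\tau(L)<J$. Then
\[
a+b<J,\qquad a+b\le\frac{4(K+L)}J,\qquad(K,L)\in\mathcal W_{a,b}.
\]
The lower left and upper right corners of every window with $1\le a+b<J$ are attainable. For all $u,d\ge1$ with $u+d=J$, there is a relation with $\tau(K)=d$, $\tau(L)=u$ and $a+b=J+1$.
\end{thm}

\begin{proof}
Pass to a polynomial by Lemma~\ref{lem:dict}. Lemma~\ref{lem:core}, with $d=\tau(K)+1$ and $u=J+1-d$, shows that $k=a+b$ is less than $J$. Lemma~\ref{lem:window} gives $(K,L)\in\mathcal W_{a,b}$, and hence
\[
K+L\ge kJ-\binom k2-ab\ge kJ-\tfrac34k^2\ge\tfrac14kJ .
\]

The upper right corner is attained when no two points of $S$ are adjacent. The lower left corner is the pair $(K_0,L_0)$ of Lemma~\ref{lem:family} if $a>b$, and the case $a<b$ is symmetric. If $a=b$, it is attained by $q=x_1+\dots+x_a-x_{a+1}-\dots-x_{2a}$.

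For the last assertion we may assume that $d\le u$. Lemma~\ref{lem:family} with $(a,b)=(u+1,d)$ gives $K_0=\binom{d+1}2+1$ and $L_0=\binom{u+1}2+d$. Then $\tau(K_0)=d$ and $\tau(L_0)=u$.
\end{proof}

\begin{cor}
Let $G$ and $G'$ have orders $K$ and $L$, with $\sqrt{2K}+\sqrt{2L}\le J$. If $m_G=m_{G'}$, then $G'-G$ is a linear combination of at most $\min\{J-1,\,4(K+L)/J\}$ of the relations $\sigma_\alpha$.
\end{cor}

\begin{proof}
If $G\ne G'$, the signature of $G'-G$ is at most $(K,L)$ in each coordinate, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Representations of a generic mixture}\label{sec:generic}

Suppose that $q$ has signature $(1,L)$, and divide it by its largest monomial factor. Each $P|_{x_i=0}$ is then nonzero and so has a negative term. The only negative term of $P$ is therefore the constant term. After scaling,
\begin{equation}
(s-1)q=p-1,\qquad p(0)=0,\qquad p\text{ has nonnegative coefficients},\label{eq:p}
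\end{equation}
and $p$ has $L$ terms. A relation with one negative atom lives on a single coset, by Lemma~\ref{lem:NG}(i). Hence every representation of $f_\alpha$ is supported on $\alpha+\mathbb N_0^J$. Conversely, for any $\alpha$ and any $p$ as in \eqref{eq:p}, the identity $f_\alpha=pf_\alpha$ writes $f_\alpha$ as a mixture of $L$ other Dirichlet densities.

\begin{lem}\label{lem:active}
Assume \eqref{eq:p}, with $J\ge1$. If $x_J$ occurs in $q$, then at least $J$ terms of $p$ are divisible by $x_J$.
\end{lem}

\begin{proof}
Write $p=p_0+\sum_{(m,k)\in I}\gamma_{m,k}x^mx_J^k$, where $k\ge1$, $\gamma_{m,k}>0$, and neither $p_0$ nor $x^m$ involves $x_J$. Let $s'=s-x_J$. Substituting $x_J=1-s'$ gives
\[
\sum_{(m,k)\in I}\gamma_{m,k}\,x^m(1-s')^k=1-p_0 .
\]
Since $x_J$ occurs in $q$, some pair in $I$ has $k\ge2$. Among these, choose $(m,k)$ with $|m|$ least.

Fix $j<J$. The chosen pair contributes positively to the coefficient of $x^mx_j^2$, and this coefficient is nonpositive on the right. Some $(m',k')\in I$ must contribute negatively. This requires $m'\le m+2e_j$ coordinatewise, with $|m|+2-|m'|$ odd and at most $k'$. If $m'\le m$, that odd number is at least $3$. Then $k'\ge3$ and $|m'|<|m|$, contrary to the choice of $m$. Thus $m'$ exceeds $m$ in coordinate $j$ and in no other. The $J-1$ pairs obtained in this way are distinct from each other and from $(m,k)$.
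\end{proof}

\begin{prop}\label{prop:one}
A relation of signature $(1,L)$ with $L<\binom{J+1}2$ has type $(a,0)$ with $a<J$.
\end{prop}

\begin{proof}
Assume \eqref{eq:p}. The set $S$ contains $0$, and it is connected because each component contributes a negative term to $P$.

Suppose that every variable occurs in $q$. In a connected listing of $S$ that starts at $0$, each point introduces at most one new variable. Number the variables in order of appearance. Then $x_j$ occurs in $q(x_1,\dots,x_j,0,\dots,0)$. By Lemma~\ref{lem:active} in $j$ variables, $p$ has at least $j$ terms whose last variable is $x_j$. Summing over $j$ gives $L\ge\binom{J+1}2$, a contradiction.

So some $x_j$ is absent from $q$. The part of $p$ divisible by $x_j$ is then $x_jq$, which shows that $b=0$. Lemma~\ref{lem:ray} with $u=J$ gives $a<J$.
\end{proof}

\begin{thm}\label{thm:one}
Let $L\ge1$ and $a=\lceil L/J\rceil$. Then $(1,L)\in\mathcal A_J$ if and only if $L\ge aJ-\binom a2$. Equivalently, $L$ must avoid the intervals \eqref{eq:gaps}.
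\end{thm}

\begin{proof}
The sequence $kJ-\binom k2$ increases for $k\le J$, and its maximum is $\binom{J+1}2$. Necessity is therefore clear if $L\ge\binom{J+1}2$. Otherwise, Proposition~\ref{prop:one} and Lemma~\ref{lem:window} give $a'<J$ with $a'J-\binom{a'}2\le L\le a'J$. Then $a\le a'$, and the inequality follows.

Conversely, suppose that $\delta=aJ-L$ is at most $\binom a2$. Let $k\ge1$ be least with $\binom k2\ge\delta$. Then $k\le a$ and $0\le\binom k2-\delta\le k-1$, and also $k\le J$ because $\delta\le J-1$. Take \eqref{eq:family} with type $(k,0)$, setting $\binom k2-\delta$ of the $\rho_i$ equal to $\frac12$ and the others equal to $1$. The signature is $(1,kJ-\delta)$. Multiplying a term of highest degree in $p$ by $(1+s)/2$ preserves the form \eqref{eq:p} and adds exactly $J$ terms. Doing this $a-k$ times gives $L$ terms.
\end{proof}

\begin{cor}\label{cor:generic}
Let $G$ have order $K$, and suppose that no two of its atoms differ by a vector in $\mathbb Z^J$. Then $m_G$ has a representation $G'\ne G$ of order $K+D$ if and only if $D$ or $D+1$ is a positive integer outside the intervals \eqref{eq:gaps}.
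\end{cor}

\begin{proof}
Let $\mathcal D$ be the stated set of values of $D$. A representation of $f_\alpha$ other than $\delta_\alpha$ has the form $\theta\delta_\alpha+(1-\theta)H$, where $0\le\theta<1$ and $H$ is a representation that omits $\alpha$. So the case $K=1$ follows from Theorem~\ref{thm:one}.

The set $\mathcal D$ is closed under addition. Indeed, take a representation of $f_\alpha$ of order $1+D_1$ and an atom $\beta$ with $\beta_+$ largest. Replacing $\beta$ by a representation of $f_\beta$ of order $1+D_2$ gives order $1+D_1+D_2$.

Now let $G=\sum_k\pi_k\delta_{\alpha^{(k)}}$. By Lemma~\ref{lem:NG}(i), the representations of $m_G$ are the measures $\sum_k\pi_kH_k$ with $m_{H_k}=f_{\alpha^{(k)}}$. The $H_k$ lie on different cosets, so their orders add, and the result follows.
\end{proof}

\section{The last gap in $\mathcal A_J$}\label{sec:last}

The intervals \eqref{eq:gaps} are empty once $k$ exceeds $\sqrt{2J}$, so the gaps with $K=1$ end at order $J^{3/2}$. Those with $K$ near $J/2$ extend much further.

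\begin{thm}\label{thm:last}
As $J\to\infty$,
\[
\max\{K+L:\ K,L\ge1,\ (K,L)\notin\mathcal A_J\}=\tfrac38J^2+O(J^{3/2}).
\]
\end{thm}

\begin{proof}
Throughout, $J$ is large. For the lower bound, let $K=\lfloor J/2\rfloor$ and consider a polynomial of signature $(K,L)$ with $L\le\frac38J^2$. Then $\sqrt{2K}+\sqrt{2L}\le J$, so its type satisfies $a+b<J$ by Theorem~\ref{thm:main}. If $b=0$, Lemma~\ref{lem:window} gives $a\ge K$. If $b\ge1$, Lemma~\ref{lem:ray}(i) applied to a point of $S_-$ gives $K\ge J-a$, and again $a\ge K$. Moreover $K\ge b(J-a)-\binom b2\ge\binom{b+1}2$, so $b\le\sqrt J$. Applying Lemma~\ref{lem:ray} to $K$ points of $S_+$, we get
\[
L\ge K(J-\sqrt J)-\binom K2=\tfrac38J^2-\tfrac12J^{3/2}+O(J).
\]
Every smaller $L$ therefore gives an unattainable pair.

For the upper bound, note that $\mathcal A_J$ is symmetric and contains $(J,1)$. It is closed under addition, since relations can be placed on different cosets. By Theorem~\ref{thm:one}, it contains $(1,L)$ for all $L\ge L_*=(\sqrt{2J}+1)J$. Let $\ell(K)$ be the least $L$ with $(K,L)\in\mathcal A_J$, and put $\ell(0)=0$. Then $\ell(K+J)\le\ell(K)+1$, and
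\begin{equation}
L\ge\ell(K-1)+L_*\quad\Longrightarrow\quad(K,L)\in\mathcal A_J .\label{eq:suff}
\end{equation}
Lemma~\ref{lem:family} shows that $\ell(K)\le aJ-\binom a2+a$ whenever $K_0\le K\le K_0+R$.

First take $a=\lceil(J+1)/2\rceil$. For $b=0$ and $b=1$, the ranges of $K$ are $[1,a]$ and $[J-a+2,J+a]$, which together contain $1,\dots,J$. Hence
\begin{equation}
\ell(K)\le\tfrac38J^2+O(J)+K/J\qquad\text{uniformly in }K.\label{eq:l1}
\end{equation}
Next take $a-1=b=\lceil\sqrt J\rceil$. The range of $K$ then contains $J$ consecutive integers below $2J^{3/2}$, so
\begin{equation}
\ell(K)\le2J^{3/2}+K/J\qquad\text{for }K\ge2J^{3/2}.\label{eq:l2}
\end{equation}

Now let $K\le L$ and $K+L\ge\frac38J^2+4J^{3/2}$. If $K-1<2J^{3/2}$, then $L\ge\frac38J^2+2J^{3/2}-1$, and \eqref{eq:l1} verifies the condition in \eqref{eq:suff}. Otherwise we use $L-K/J\ge L/2\ge\frac3{32}J^2$ together with \eqref{eq:l2}. In both cases $(K,L)\in\mathcal A_J$.
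\end{proof}

\section{Implications}\label{sec:impl}

Inverted Dirichlet kernels satisfy exactly the same linear relations as Dirichlet kernels \citep[Remark~14]{NG}. All of the preceding results therefore hold for inverted Dirichlet mixtures.

\citet[Remark~25]{NG} ask whether identifiability for small orders extends to the generalized Dirichlet and Beta-Liouville families. It does not, and there are no gaps for a single density. We use the parametrizations of their Section~5.

\begin{prop}
For every $J\ge2$ and $L\ge2$, each generalized Dirichlet, Beta-Liouville or inverted Beta-Liouville density is a mixture of exactly $L$ other members of its family.
\end{prop}

\begin{proof}
In the three cases, let $\xi$ be $x_1$, $1-x_J$ and $Y/(\lambda+Y)$, respectively, where $Y$ is the sum of the coordinates and $\lambda$ is the scale parameter. Multiplying the density by $\xi^i(1-\xi)^j$ gives a positive multiple of another member of the family. Its parameters $(a_1,b_1)$ in the first case, or $(a,b)$ in the other two, are raised by $(i,j)$. Now multiply the density by $1=(\xi+(1-\xi))^{L-1}$ and expand.
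\end{proof}

Lemma~\ref{lem:core} also bears on the weak sums of squares conjecture of \citet{Eb}. That conjecture predicts a lower bound of order $n^{3/2}$ for the rank of $A(z,\bar z)\|z\|^2$ on $\mathbb C^n$, when this product is a sum of squared moduli of polynomials and $A$ is not. \citet{WYZ} prove it for diagonal $A$ and $n\le6$. The next bound is quadratic, and so gives the diagonal case for all large $n$.

\begin{prop}
Let $n\ge2$, and let $A\in\mathbb R[x_1,\dots,x_n]$ have a negative coefficient. If $(x_1+\dots+x_n)A$ has nonnegative coefficients, then it has at least $(n^2-1)/4$ terms.
\end{prop}

\begin{proof}
Passing to a homogeneous part, we may assume that $A$ is homogeneous, with a negative term at $v$. For each $l$, the coefficient of the product at $v+e_l$ forces a positive term of $A$ at some $v+e_l-e_{l'}$ with $l'\ne l$. So $A$ has more than $n$ terms. Setting $x_n=-1$ preserves the numbers of terms and turns the product into $(s-1)q$, with $J=n-1$. By Lemma~\ref{lem:core}, $\tau(K)+\tau(L)\ge n-1$. Convexity now gives
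\[
K+L\ge\binom{\tau(K)+1}2+\binom{\tau(L)+1}2\ge\frac{n^2-1}4 .\qedhere
\]
\end{proof}

\begin{rem}
Theorem~\ref{thm:one} and Corollary~\ref{cor:generic} give complete lists. For general $(K,L)$, Theorem~\ref{thm:main} gives the exact extreme corners of the windows, but we have not determined which of their other points are attainable. Below the threshold in \eqref{eq:main}, this is now a question about signed configurations of fewer than $J$ lattice points. Settling it would be a step toward an exact formula in Theorem~\ref{thm:last}.
\end{rem}

\end{document}
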